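\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[The exact decay rate of heat semigroup scattering]{The exact decay rate of heat semigroup scattering on graphs, with an application to the choice of depth on periodic grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the worst-case decay of the layers in the graph scattering transform of Bodmann and Emilsdottir. We replace their decay factor $(1-e^{-t\lambda_{\max}})^{1/2}$ by the exact rate $r_*$, which is determined by the diagonal of the resolvent of the high-pass filter. The formula is valid whenever the true rate is at least $8/9$, and for the standard Laplacian on graphs of minimum degree at least $17$ at all diffusion times. It fails on the triangle, so some restriction is necessary. The upper bound follows from a pointwise majorant for all layers, with constants that do not involve the size of the graph, and the lower bound is attained by an explicit signal. As an application, we find the asymptotic number of layers needed on a periodic grid.
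\end{abstract}

\maketitle

\section{Introduction}

A scattering transform, as introduced by Mallat \cite{Mal}, produces features by alternating linear filters with the absolute value. Only finitely many layers can be computed, so one needs to know how much of a signal remains after $k$ of them. On Euclidean spaces, decay estimates were obtained by Waldspurger \cite{Wal} and by Wiatowski, Grohs and B\"olcskei \cite{WGB}. F\"uhr and Getter \cite{FG} showed that the decay can be arbitrarily slow, and Getter \cite{Get26} recently proved a polynomial bound for Sobolev inputs and general Parseval filter banks.

On a finite graph the decay is exponential, and the question is the value of the base. For their wavelet construction on $n$ vertices, Zou and Lerman \cite[Proposition 3.3]{ZL} showed that each layer after the first multiplies the energy by at most $1-2/n$. Perlmutter, Tong, Gao, Wolf and Hirn \cite{PTGWH} obtained a related estimate for diffusion wavelets, and Getter \cite[Corollary II.6]{Get25} extended the argument to general feature extractors. These bounds measure the overlap of a nonnegative signal with one positive eigenvector, and they weaken as $n$ grows.

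Bodmann and Emilsdottir \cite{BE} built an adaptive transform from the heat semigroup of a Laplacian $\Delta$ with weights and drift. It propagates a signal $g_0=f$ by $g_{k+1}=S_t|g_k|$, where $S_t=(I-e^{-t\Delta})^{1/2}$. Their main result \cite[Theorem 3.3]{BE} is the bound
\begin{equation}\label{eq:BE}
 \|g_k\|\le (1-e^{-t\lambda_{\max}})^{k/2}\|f\| ,
\end{equation}
with $\lambda_{\max}$ the largest eigenvalue of $\Delta$. This does not involve $n$, but the depth it requires for a given accuracy is exponential in $t\lambda_{\max}$.

All of these estimates for graphs bound the loss in one layer and then iterate. Here we study the best constant $N_k$ in $\|g_k\|\le N_k\|f\|$ directly, together with the rate $\rho=\lim_k N_k^{1/k}$. It is easy to see that $N_1=\sigma:=\sqrt{1-p}$, where $p$ is the smallest diagonal entry of $e^{-t\Delta}$. However, no signal sustains this factor over many layers. The relevant quantity turns out to be the unique positive solution $r_*$ of
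\begin{equation}\label{eq:rstar}
 \min_{i\in V}\,(rI+S_t)^{-1}(i,i)=\frac1{2r}.
\end{equation}
With $\kappa=\sqrt2-\frac12=0.914\ldots$, our results can be summarized as follows.
\begin{itemize}
\item On every connected graph with at least three vertices, for all weights, drifts and $t>0$,
$$
 r_*\le\rho\le\max\{r_*,\kappa\sigma\}<\sigma<(1-e^{-t\lambda_{\max}})^{1/2}.
$$
If $r_*>\kappa\sigma$, then $\rho=r_*$, and at every depth
$$
 r_*^k\le N_k\le\frac{3\sigma}{r_*-\kappa\sigma}\,r_*^k .
$$
Moreover, $N_k=(1+O(p))\,r_*^k$ as $p\to0$, uniformly in $k$ and in the graph (Theorem~\ref{thm:main} and Corollary~\ref{cor:p}).
\item The upper bound has a pointwise version. One explicit function dominates all the rescaled layers (Theorem~\ref{thm:point}).
\item The condition $r_*>\kappa\sigma$ holds whenever $\rho\ge8/9$, whenever $p\le1/18$, and for all $t$ if $\Delta$ is the standard Laplacian of a graph of minimum degree at least $17$. On the triangle, $\rho>r_*$.
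\item On a large two-dimensional periodic grid, the depth needed for a relative residual norm $\delta$ is asymptotic to $\frac{2\pi t}{2\ln2-1}\ln\frac1\delta$ as $t\to\infty$, whereas \eqref{eq:BE} requires $2e^{8t}\ln\frac1\delta$ layers.
\end{itemize}

Several ingredients have a history elsewhere. The sign pattern of $S_t$ is that of the square root of an $M$-matrix \cite{AS}. Nonnegative solutions of $|S_tu|=ru$, which give our lower bound, belong to the theory of aligning values of Radons and Tonelli-Cueto \cite{RT}. Equation \eqref{eq:rstar} marks the threshold at which a Cayley transform of $S_t$ preserves positivity, a question familiar from the Crank--Nicolson scheme \cite{BC,HR}. Finally, our majorant is a Neumann series, as in the iteration of Rubio de Francia \cite{RdF}. To our knowledge, the exact rate has not been identified before. The main new step is the construction of a bounded set that is invariant under the rescaled nonlinear iteration.

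Section~\ref{sec:prelim} recalls the transform and collects positivity properties of its filters. The bounds on $N_k$ are proved in Section~\ref{sec:rate}. Section~\ref{sec:graph} estimates $r_*$ and gives conditions under which it is the exact rate, and Section~\ref{sec:grid} treats periodic grids.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(V,E)$ is a finite, weakly connected directed graph without loops, with $n\ge3$ vertices. Functions on $V$ are real-valued, $\|\cdot\|$ is the norm of $\ell^2(V)$ or the associated operator norm, and $\delta_i$ is the indicator of the vertex $i$. All inequalities between functions or between matrices are meant \emph{entrywise}. We often write $c$ in place of $cI$.

Given a weight $w:E\to(0,\infty)$ and a drift $a:E\to\mathbb R$, the Laplacian $\Delta=\Delta_{w,a}$ of \cite{BE} is the symmetric matrix with
$$
 \langle\Delta f,f\rangle=\sum_{(i,j)\in E}w(i,j)\bigl(e^{a(i,j)}f(i)-f(j)\bigr)^2 .
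$$
The \emph{standard Laplacian} of a simple graph corresponds to $w=1$, $a=0$ and any orientation. The off-diagonal entries of $\Delta$ are negative for adjacent vertices and zero otherwise. In particular, no $\delta_i$ is an eigenvector. An element of $\ker\Delta$ is determined by its value at one vertex, so $\dim\ker\Delta\le1$. If $a(i,j)=\phi(j)-\phi(i)$ for some $\phi$, then $a$ is called a gradient field with potential $\phi$, and $\Delta e^\phi=0$.

We fix $t>0$ and put $G_t=e^{-t\Delta}$. Writing $G_t=e^{-tc}e^{t(c-\Delta)}$ with $c$ large shows that $G_t\ge0$.

\begin{defn}
Let $T_t=G_{t/2}$ and $S_t=(I-G_t)^{1/2}$. The scattering transform of $f\in\ell^2(V)$ is given by $g_0=f$ and
$$
 f_{k+1}=T_t|g_k|,\qquad g_{k+1}=S_t|g_k|,\qquad k\ge0 .
$$
We set $N_k=\max\{\|g_k\|:\|f\|=1\}$ and $\rho=\lim_{k\to\infty}N_k^{1/k}$.
\end{defn}

The limit exists because $N_{k+l}\le N_kN_l$. Since $T_t^2+S_t^2=I$, we have
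\begin{equation}\label{eq:pyth}
 \|g_k\|^2-\|g_{k+1}\|^2=\|f_{k+1}\|^2=\langle G_t|g_k|,|g_k|\rangle .
\end{equation}
Thus $N_k^2$ is the largest fraction of the energy that the outputs $f_1,\dots,f_k$ can miss. The case of one layer is elementary.

\begin{prop}\label{prop:one}
Let $p=\min_iG_t(i,i)$ and $\sigma=\sqrt{1-p}$. Then $N_1=\sigma$, and $0<\sigma<(1-e^{-t\lambda_{\max}})^{1/2}$.
\end{prop}
\begin{proof}
Dropping the off-diagonal terms gives $\langle G_t|f|,|f|\rangle\ge p\|f\|^2$, with equality for a suitable $\delta_i$. By \eqref{eq:pyth}, $N_1=\sigma$. As $\delta_i$ is not an eigenvector of $\Delta$, the spectral theorem gives $e^{-t\lambda_{\max}}<G_t(i,i)<1$.
\end{proof}

For a gradient field, the spectral theorem also gives $p\ge\min_ie^{2\phi(i)}/\|e^\phi\|^2$. Hence $N_k\le\sigma^k$ contains both \eqref{eq:BE} and the bound that \cite[Corollary II.6]{Get25} provides for this transform. To go further, we use the square root in the definition of $S_t$. It is convenient to allow a rescaling.

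\begin{lemma}\label{lem:pos}
Let $\sigma\le\theta\le1$ and $r>0$, and define
$$
 A=S_t/\theta,\qquad P=I-A^2,\qquad Q=I-A,\qquad R=(r+A)^{-1}.
$$
Then $P,Q,R\ge0$, $\|Q\|\le1$, and
\begin{equation}\label{eq:pos}
 Q^2=2Q-P,\qquad A^2R\le\frac1{1+r}\,I .
\end{equation}
\end{lemma}
\begin{proof}
We have $P=\theta^{-2}(G_t-(1-\theta^2)I)\ge0$ because $1-\theta^2\le p$. Consequently $|\langle Ph,h\rangle|\le\langle P|h|,|h|\rangle\le\|h\|^2$ for all $h$, so $\|P\|\le1$. On $[-1,1]$, the binomial series reads $1-\sqrt{1-x}=\sum_{j\ge1}c_jx^j$ with $c_j>0$ and $\sum_jc_j=1$. Therefore $Q=\sum_jc_jP^j$ is nonnegative and has norm at most one. A Neumann series then gives $R=(1+r-Q)^{-1}\ge0$. The identity in \eqref{eq:pos} follows from $(I-Q)^2=I-P$.

For the inequality we use the integral
$$
 \frac1{r+x}=\frac2\pi\int_0^\infty\frac{y^2\,dy}{(y^2+r^2)(y^2+x^2)},\qquad x\ge0 .
$$
For $y>0$, keeping only the first term of a Neumann series yields
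$$
 A^2(y^2+A^2)^{-1}=I-y^2(1+y^2-P)^{-1}\le\frac1{1+y^2}\,I .
$$
Multiplying by $\frac2\pi\,y^2/(y^2+r^2)$ and integrating proves the claim.
\end{proof}

\section{The decay rate of the scattering transform}\label{sec:rate}

We first construct a signal whose modulus keeps its shape from one layer to the next. Let $\mu_i$ be the spectral measure of $S_t$ for the vector $\delta_i$. It is a probability measure on $[0,1]$ and is not a point mass. For $r>0$, let
$$
 F_i(r)=\int\frac{s}{r+s}\,d\mu_i(s)=1-r\,(r+S_t)^{-1}(i,i).
$$
This function is continuous and decreases strictly from $1-\mu_i(\{0\})$ to $0$. Since $\sum_i\mu_i(\{0\})=\dim\ker\Delta\le1$ and $n\ge3$, at least one $F_i$ starts above $1/2$. This justifies the next definition, which agrees with \eqref{eq:rstar}.

\begin{defn}
We denote by $r_*$ the unique $r>0$ with $\max_iF_i(r)=1/2$.
\end{defn}

\begin{prop}\label{prop:lower}
Let $i$ be a vertex with $F_i(r_*)=1/2$, and let $f=(r_*+S_t)^{-1}\delta_i$. Then $|g_k|=r_*^kf$ for all $k\ge0$. In particular, $N_k\ge r_*^k$. Moreover, $r_*<\sigma$.
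\end{prop}
\begin{proof}
Lemma~\ref{lem:pos} with $\theta=1$ gives $f\ge0$, and $r_*f(i)=1/2$ by the choice of $i$. The function $S_tf=\delta_i-r_*f$ therefore equals $r_*f$ at $i$ and $-r_*f$ at all other vertices. Thus $|S_tf|=r_*f$, and we iterate.

If $\bar s$ is the mean of $\mu_i$, then strict concavity gives $1/2=F_i(r_*)<\bar s/(r_*+\bar s)$. Hence $r_*<\bar s\le(1-G_t(i,i))^{1/2}\le\sigma$.
\end{proof}

We turn to the upper bound. Recall that $\kappa=\sqrt2-\frac12$. Up to and including Theorem~\ref{thm:point}, we fix $\theta$ and $r$ with
\begin{equation}\label{eq:param}
 \sigma\le\theta\le1,\qquad \kappa<r\le1,\qquad r\theta\ge r_*,
\end{equation}
and we use the matrices $A,P,Q,R$ of Lemma~\ref{lem:pos}. The rescaled layers $v_k=(r\theta)^{-k}|g_k|$ satisfy $v_{k+1}=|Av_k|/r$. We will show that they stay bounded by controlling $v_k$, $Qv_k$ and $Lv_k$ together, where
\begin{equation}\label{eq:L}
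 L=(1+r)AR=I-rRQ .
\end{equation}
The two expressions agree because $(1+r)A=(r+A)-rQ$. The following lemma is the only place where the condition $r\theta\ge r_*$ enters.

\begin{lemma}\label{lem:L}
If $v\ge0$ and $h=Av/r$, then
$$
 L|h|\le|Lv|\qquad\text{and}\qquad(1+r)h\le Lv+v/r .
$$
\end{lemma}
\begin{proof}
Consider the Cayley transform $C=(r-A)R=2rR-I$. Its off-diagonal entries are nonnegative since $R\ge0$. Its diagonal entries are $1-2F_i(r\theta)$, which are nonnegative since $r\theta\ge r_*$. We have $L=\frac{1+r}2(I-C)$ and $Lv=(1+r)rRh=\frac{1+r}2(I+C)h$. The first inequality thus follows from $|h|-C|h|\le|h+Ch|$.

For the second, we apply $A=rAR+A^2R$ to $v$ and use \eqref{eq:pos}:
$$
 (1+r)h=Lv+\frac{1+r}{r}A^2Rv\le Lv+\frac vr . \qedhere
$$
\end{proof}

Next, we construct functions $U$ for which $0\le v\le U$ forces the local average $Q|Av|$ to lie well below $U$. The factor gained is close to $3/4$ when the parameter $b$ is close to $1$.

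\begin{lemma}\label{lem:gain}
Let $1<b\le3$, let $X\ge0$ be a function on $V$, and set
\begin{equation}\label{eq:U}
 U=(b+Q)(b-Q)^{-1}X=X+2\sum_{j\ge1}b^{-j}Q^jX .
\end{equation}
Then $QU\le bU$, and every $v$ with $0\le v\le U$ satisfies
$$
 Q|Av|\le\frac{b^2(b+2)}{b+3}\,U .
$$
\end{lemma}
\begin{proof}
The first claim follows from $(b-Q)U=(b+Q)X\ge0$. Using $P=2Q-Q^2$, we also find
\begin{equation}\label{eq:U2}
\begin{split}
 \bigl(b(b+2)-2bQ-P\bigr)U&=(b+2-Q)(b-Q)U\\
 &=(b+2-Q)(b+Q)X=\bigl(b(b+2)+P\bigr)X\ge0 .
\end{split}
\end{equation}

Put $y=Qv$ and $z=|Av|=|v-y|$. We estimate $Qz$ in two ways. From $z\le v+y$ and $Q^2\le2Q$ we get $Qz\le3y$. On the other hand, $v$ and $y$ are both at most $bU$, so $z\le2bU-v-y$. Together with \eqref{eq:U2}, this gives
$$
 Qz\le2bQU-y-Q^2v=2bQU+Pv-3y\le b(b+2)U-3y .
$$
At a vertex where $v\ge y$, the first estimate yields $3z+Qz\le3v\le3U$. At a vertex where $v<y$, we have $z\le y$, and the second estimate yields $3z+Qz\le b(b+2)U$. Hence, on all of $V$,
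\begin{equation}\label{eq:3Q}
 (3+Q)z\le b(b+2)U .
\end{equation}

Now let $B=Q(3+Q)^{-1}$. Since $Q(3-Q)=Q+P$, we can write $B=(Q+P)(9-Q^2)^{-1}$, which shows that $B\ge0$. Furthermore,
$$
 \frac b{b+3}U-BU=\frac3{b+3}(3+Q)^{-1}(b+Q)X=\frac{bX+(3-b)BX}{b+3}\ge0 .
$$
Applying $B$ to \eqref{eq:3Q} gives $Qz\le b(b+2)BU\le\frac{b^2(b+2)}{b+3}U$.
\end{proof}

To combine the two lemmas, we choose
$$
 \varepsilon=r-\kappa,\qquad b=1+\varepsilon,\qquad\eta=1+r-\frac1r,\qquad\tau=\frac{b^2(b+2)}{b+3}.
$$
Then $0<\varepsilon<0.09$, and we claim that
\begin{equation}\label{eq:num}
 \tfrac34\le\tau\le\kappa\eta,\qquad \eta\le r .
\end{equation}
The bounds $\tau\ge3/4$ and $\eta\le r$ are immediate. Since $\kappa^2+\kappa=7/4$, we have $r\eta=r^2+r-1=\frac34+2\sqrt2\,\varepsilon+\varepsilon^2$. Using $\eta\le1$ and $\frac{25}{16}<2\sqrt2-1$, we obtain
$$
 \tau\le(1+\varepsilon)^2\Bigl(\frac34+\frac\varepsilon{16}\Bigr)\le\frac34+\frac{25}{16}\varepsilon+\varepsilon^2\le r\eta-\varepsilon\le\kappa\eta .
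$$

\begin{thm}\label{thm:point}
Let $\theta$ and $r$ satisfy \eqref{eq:param}, and let $Q$, $b$ and $\eta$ be as above. Then for every $f\in\ell^2(V)$ and every $k\ge0$,
$$
 |g_k|\le(r\theta)^k\,\eta^{-1}(b+Q)(b-Q)^{-1}|f|
$$
at each vertex. Consequently,
$$
 \Bigl\|\,\sup_{k\ge0}\,(r\theta)^{-k}|g_k|\,\Bigr\|\le\frac3{r-\kappa}\,\|f\| .
$$
\end{thm}
\begin{proof}
Define $U$ by \eqref{eq:U} with $X=|f|/\eta$, and let
$$
 \mathcal K=\{v:\ 0\le v\le U,\quad rQv\le\tau U,\quad Lv\le\eta U\}.
$$
The series in \eqref{eq:U} shows that $|f|\le\eta U\le U$ and $rQ|f|\le QX\le\frac b2U\le\tau U$. By \eqref{eq:L}, $L|f|\le|f|\le\eta U$. Thus $|f|\in\mathcal K$.

Now let $v\in\mathcal K$ and $h=Av/r$. We verify the three conditions for $|h|\in\mathcal K$. First, Lemma~\ref{lem:L} gives
$$
 (1+r)h\le(\eta+1/r)U=(1+r)U,
$$
while $-h=(Qv-v)/r\le\tau r^{-2}U\le U$ by \eqref{eq:num}. Hence $|h|\le U$. Second, $rQ|h|=Q|Av|\le\tau U$ by Lemma~\ref{lem:gain}. Third, $QU\le bU$ implies $(r+A)U\ge(1+r-b)U=\kappa U$, so $RU\le U/\kappa$. It follows from \eqref{eq:L} and \eqref{eq:num} that
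$$
 -Lv\le rRQv\le\tau RU\le\frac\tau\kappa\,U\le\eta U .
$$
Therefore $|Lv|\le\eta U$, and Lemma~\ref{lem:L} gives $L|h|\le\eta U$.

By induction, $(r\theta)^{-k}|g_k|\in\mathcal K$ for all $k$, which proves the pointwise bound. The norm bound follows from $\|Q\|\le1$ and $\eta\ge3/4$, because
$$
 \|U\|\le\frac{2+\varepsilon}{\eta\,\varepsilon}\|f\|\le\frac3\varepsilon\|f\| . \qedhere
$$
\end{proof}

We arrive at the main result. The choice $\theta=\sigma$ gives the widest range of validity, and $\theta=1$ gives a sharp prefactor when the decay is slow.

\begin{thm}\label{thm:main}
Let $(V,E)$ be weakly connected with at least three vertices, and let the weight $w$, the drift $a$ and the time $t>0$ be arbitrary.
\begin{enumerate}
\item[(a)] The decay rate satisfies
$$
 r_*\le\rho\le\max\{r_*,\kappa\sigma\}<\sigma<(1-e^{-t\lambda_{\max}})^{1/2}.
$$
\item[(b)] If $r_*>\kappa\sigma$, then $\rho=r_*$, and for all $k\ge0$,
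$$
 r_*^k\le N_k\le Kr_*^k,\qquad K=\frac{3\sigma}{r_*-\kappa\sigma}.
$$
\item[(c)] If $r_*>\kappa$, then for all $k\ge0$,
$$
 r_*^k\le N_k\le r_*^{k-m},\qquad m=\frac5{(r_*-\kappa)^2}.
$$
\end{enumerate}
\end{thm}
\begin{proof}
The lower bounds and the strict inequalities come from Propositions~\ref{prop:one} and~\ref{prop:lower}. Part (b) is Theorem~\ref{thm:point} with $\theta=\sigma$ and $r=r_*/\sigma$. If instead $r_*\le\kappa\sigma$, then that theorem applies with $\theta=\sigma$ and every $r\in(\kappa,1]$, so $\rho\le\kappa\sigma$. This proves (a).

For (c), take $\theta=1$, $r=r_*$ and $\|f\|=1$. If $\|g_{j+1}\|<r\|g_j\|$ for all $j<k$, there is nothing to prove. Otherwise, let $j<k$ be the first index with $\|g_{j+1}\|\ge r\|g_j\|$. Then $\|g_j\|\le r^j$, and \eqref{eq:pyth} gives
$$
 \langle G_t|g_j|,|g_j|\rangle\le(1-r^2)\|g_j\|^2 .
$$
An eigenvalue $s\in[0,1]$ of $S_t$ corresponds to the eigenvalue $x=1-s$ of $Q$ and the eigenvalue $1-s^2$ of $G_t$, and
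$$
 \Bigl(\frac{b+x}{b-x}\Bigr)^2=1+\frac{4bx}{(b-x)^2}\le1+\frac{4b}{\varepsilon^2}(1-s^2).
$$
We apply the pointwise bound of Theorem~\ref{thm:point} to the input $g_j$ at depth $k-j$. By the spectral theorem,
$$
 \|g_k\|\le r^k\,\eta^{-1}\Bigl(1+\frac{4b}{\varepsilon^2}(1-r^2)\Bigr)^{1/2}.
$$
Finally, $\ln(1/\eta)\le1/\eta-1=(1-r^2)/(r\eta)\le\frac43(1-r^2)$ and $1-r^2\le2\ln(1/r)$. The logarithm of the factor multiplying $r^k$ is thus at most $(\frac83+4b\varepsilon^{-2})\ln(1/r)\le5\varepsilon^{-2}\ln(1/r)$.
\end{proof}

The exact rate also carries over to the signal-dependent bound \cite[Proposition 3.6]{BE}, on which the statistical test of that paper rests, and to a weighted maximum norm.

\begin{cor}
Suppose that $r_*>\kappa\sigma$, and let $K$ be as in Theorem~\ref{thm:main}. Then for $k\ge1$,
$$
 \|g_k\|\le Kr_*^{k-1}\sqrt{t\,\langle\Delta f,f\rangle}.
$$
If $a$ is a gradient field with potential $\phi$ and $|f|\le e^\phi$, then $|g_k|\le Kr_*^ke^\phi$.
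\end{cor}
\begin{proof}
We have $\|g_k\|\le N_{k-1}\|g_1\|$. As in \cite{BE}, the inequality $1-e^{-x}\le x$ and the signs of the entries of $\Delta$ give $\|g_1\|^2\le t\langle\Delta|f|,|f|\rangle\le t\langle\Delta f,f\rangle$. For the second claim, use Theorem~\ref{thm:point} with $\theta=\sigma$ and $r=r_*/\sigma$. Since $Qe^\phi=e^\phi$, the majorant satisfies $U\le\frac{2+\varepsilon}{\eta\varepsilon}e^\phi\le Ke^\phi$.
\end{proof}

\section{Dependence of the rate on the graph}\label{sec:graph}

We now estimate $r_*$ without solving \eqref{eq:rstar}. Let
$$
 q_i=\int\frac{1-s}{1+s}\,d\mu_i(s),\qquad q=\min_{i\in V}q_i .
$$
The next proposition shows that $r_*=1-2q+O(q^2)$.

\begin{prop}\label{prop:q}
We have
$$
 1-2p\le1-2q\le r_*\le\frac{1-q}{1+q}.
$$
\end{prop}
\begin{proof}
Since $\frac{1-s}{1+s}\le1-s^2$ on $[0,1]$, we have $q\le p$. Write $r=r_*<1$. Subtracting $\frac{r-s}{r+s}$ from the integrand of $q_i$ gives
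$$
 q_i=1-2F_i(r)+2(1-r)\int\frac s{r+s}\cdot\frac1{1+s}\,d\mu_i(s).
$$
As $\frac1{1+s}\ge\frac12$, every vertex satisfies $q_i\ge1-(1+r)F_i(r)\ge(1-r)/2$. This is the lower bound for $r$.

Next, choose $i$ with $F_i(r)=1/2$. One factor in the last integral is increasing and the other is decreasing. By Chebyshev's integral inequality, the integral is at most the product of their means, which is $\frac12\cdot\frac{1+q_i}2$. Hence $2q_i\le(1-r)(1+q_i)$, so $r\le\frac{1-q_i}{1+q_i}\le\frac{1-q}{1+q}$.
\end{proof}

It follows that the formula $\rho=r_*$ can only fail when the decay is fast.

\begin{cor}\label{cor:p}
If $p\le1/18$ or $\rho\ge8/9$, then $r_*>\kappa\sigma$, and hence $\rho=r_*$. If $p\le1/40$, then
$$
 r_*^k\le N_k\le r_*^{k-4000}\qquad\text{for all }k\ge0 .
$$
In this range, $N_k=(1+O(p))\,r_*^k$ with an absolute implied constant.
\end{cor}
\begin{proof}
The function $(1-2p)^2/(1-p)$ decreases on $[0,1/2]$. For $p\le1/18$, Proposition~\ref{prop:q} therefore gives
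$$
 \frac{r_*^2}{\sigma^2}\ge\frac{128}{153}>\frac94-\sqrt2=\kappa^2 .
$$
If $p>1/18$, then $\kappa^2\sigma^2<\frac{128}{153}\cdot\frac{17}{18}=(8/9)^2$. In that case $\rho\ge8/9$ forces $r_*>\kappa\sigma$ by Theorem~\ref{thm:main}(a). For $p\le1/40$ we have $r_*\ge0.95$, so Theorem~\ref{thm:main}(c) applies with $m<4000$. Finally, $r_*^{-4000}\le(1-2p)^{-4000}$.
\end{proof}

We have $p\le n^{-1}\operatorname{tr}G_t$, and the trace tends to $\dim\ker\Delta\le1$ as $t\to\infty$. On every graph with at least $19$ vertices, the rate is thus $r_*$ for all large $t$. When the degrees are large, no restriction on $t$ is needed.

\begin{prop}
Let $d>1$, and suppose that $\Delta^2(i,i)\le(1+1/d)\,\Delta(i,i)^2$ for all $i\in V$. Then for every $t>0$,
$$
 r_*\ge\frac{d-1}{\sqrt{d(d+1)}}\,\sigma .
$$
In particular, for the standard Laplacian on a graph of minimum degree at least $17$, we have $r_*^k\le N_k\le K_0r_*^k$ for all $t$ and $k$, with an absolute constant $K_0$.
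\end{prop}
\begin{proof}
Choose $i$ with $G_t(i,i)=p$, so that $\int s^2d\mu_i=\sigma^2$. Let $\nu$ be the spectral measure of $\Delta$ for $\delta_i$. Put $y(x)=c(1-e^{-tx})$, with $c>0$ chosen so that $\int y\,d\nu=\int x\,d\nu$. The function $y$ is increasing, concave and bounded, and $y(0)=0$. Hence it has a fixed point $x_0\ge0$ such that $y\ge x$ on $[0,x_0]$ and $y\le x$ on $[x_0,\infty)$. Integrating $(y-x)(y+x-2x_0)\le0$ gives $\int y^2d\nu\le\int x^2d\nu$. By the hypothesis, this implies
$$
 \beta^2:=\sigma^{-2}\int s^4\,d\mu_i\le(1+1/d)\,\sigma^2 .
$$
The function $u\mapsto(r_*\sqrt u+u)^{-1}$ is convex on $(0,\infty)$, being the reciprocal of a positive concave function. Jensen's inequality with $u=s^2$ and the probability measure $\sigma^{-2}s^2d\mu_i$ yields
$$
 \frac12\ge F_i(r_*)\ge\frac{\sigma^2}{r_*\beta+\beta^2}.
$$
Thus $r_*\ge2\sigma^2/\beta-\beta$, and inserting the bound for $\beta$ proves the first claim.

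For the standard Laplacian, a vertex of degree $d_i$ has $\Delta(i,i)=d_i$ and $\Delta^2(i,i)=d_i^2+d_i$. With $d=17$ we get $r_*^2/\sigma^2\ge128/153>\kappa^2$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

Complete graphs show that the error term in Corollary~\ref{cor:p} has the right order, and that the identity $\rho=r_*$ needs a hypothesis.

\begin{ex}
For the standard Laplacian on the complete graph, $S_t=c(I-\Pi)$, where $\Pi$ is the projection onto the constants and $c=(1-e^{-nt})^{1/2}$. Hence $r_*=c(1-2/n)$ and $\sigma=c(1-1/n)^{1/2}$. We get $N_1/r_*=1+\frac3{2n}+O(n^{-2})$, while $p\to1/n$ as $t\to\infty$. So $O(p)$ cannot be replaced by $o(p)$.

Now let $n=3$, and let $\lambda=(\sqrt{13}-1)/6$, so that $3\lambda^2=1-\lambda$. The positive vector $f=(3\lambda,\,1,\,3\lambda-1)$ has mean $2\lambda$, and
$$
 |S_tf|=c\,(\lambda,\,1-2\lambda,\,1-\lambda)=c\lambda\,(1,\,3\lambda-1,\,3\lambda).
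$$
This is $c\lambda$ times a cyclic shift of $f$. Since $S_t$ commutes with permutations, $\rho\ge c\lambda>c/3=r_*$.
\end{ex}

In the remaining range $r_*<\kappa\sigma$, our results give only $r_*\le\rho\le\kappa\sigma<8/9$. We do not claim that $\kappa$ is the best threshold. The triangle shows that it cannot be replaced by a number below $1/\sqrt6$.

\section{An application to the choice of depth on periodic grids}\label{sec:grid}

The traffic data in \cite{BE} are indexed by two coordinates, the time of day and the day. As a model for graphs of this kind, we take the standard Laplacian on the periodic grid $(\mathbb Z/\ell\mathbb Z)^2$, with $\ell\ge4$ even. Its eigenvalues are
$$
 \omega(\xi)=4\sin^2(\xi_1/2)+4\sin^2(\xi_2/2),\qquad\xi\in\tfrac{2\pi}\ell\mathbb Z^2\cap(-\pi,\pi]^2,
$$
so $\lambda_{\max}=8$. All vertices are equivalent, and $p=\ell^{-2}\sum_\xi e^{-t\omega(\xi)}$. This sum factors over the two coordinates. Comparing each factor with an integral gives $\sqrt p\le1/\ell+e^{-2t}I_0(2t)$, where $I_0$ is the modified Bessel function. Since $e^{-4}I_0(4)<0.208$, Corollary~\ref{cor:p} shows that $\rho=r_*$ as soon as $\ell\ge40$ and $t\ge2$.

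For $0<\delta<1$, let $k_\delta$ be the least depth $k$ such that $\|g_k\|\le\delta\|f\|$ for all inputs $f$.

\begin{prop}
Fix $\delta\in(0,1)$. If $t\to\infty$ and $\ell/\sqrt t\to\infty$, then
$$
 1-\rho\sim\frac{2\ln2-1}{2\pi t}\qquad\text{and}\qquad k_\delta\sim\frac{2\pi t}{2\ln2-1}\,\ln\frac1\delta .
$$
\end{prop}
\begin{proof}
We have $q=\ell^{-2}\sum_\xi H(t\omega(\xi))$, where $H(x)=\frac{1-s}{1+s}$ with $s=\sqrt{1-e^{-x}}$. In the variable $y=\sqrt t\,\xi$, this is a Riemann sum with mesh $2\pi\sqrt t/\ell\to0$, and $t\omega(y/\sqrt t)\to|y|^2$ locally uniformly. The bounds $H(x)\le e^{-x}$ and $\omega(\xi)\ge4|\xi|^2/\pi^2$ allow dominated convergence, so
$$
 tq\to\frac1{4\pi^2}\int_{\mathbb R^2}H(|y|^2)\,dy=\frac1{4\pi}\int_0^1\frac{2s\,ds}{(1+s)^2}=\frac{2\ln2-1}{4\pi}.
$$
The same argument gives $tp\to1/(4\pi)$. By Proposition~\ref{prop:q}, $1-r_*\sim2q$. By Corollary~\ref{cor:p}, eventually $\rho=r_*$ and
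$$
 0\le k_\delta-\frac{\ln(1/\delta)}{\ln(1/r_*)}\le4001 .
$$
Both claims follow.
\end{proof}

The required depth is therefore about $16.3\,t\ln(1/\delta)$. In the same limit, \eqref{eq:BE} guarantees this accuracy only after $2e^{8t}\ln(1/\delta)$ layers, and bounds of the type in \cite{ZL,PTGWH,Get25} after a number of order $\ell^2\ln(1/\delta)$. Iterating the optimal one-layer bound of Proposition~\ref{prop:one} gives $8\pi t\ln(1/\delta)$, which has the right order but not the right constant.

\end{document}
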